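\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{Truthful and Self-Financing Clearing of Large Energy-Sharing Markets with Voltage Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A market that clears without iteration must rely on what prosumers report. This paper gives a deterministic one-round clearing rule under which truthful reporting is a dominant strategy, participation is voluntary, the operator never runs a deficit, and network limits hold exactly. Prosumers may have arbitrary multi-period costs, and the limits may be nonconvex. The rule needs a secure default schedule, a utility that absorbs the net imbalance, and a cap $\overline W$ on reported gains. It also needs each prosumer to be small, and nearly exhausted limits to be relieved when trades are cancelled. We derive these network conditions for AC voltage limits from explicit bounds on loading and ratings. For a fixed rate of relief, $J\ge2$ limits cost $O(h\overline W\log J)$ in welfare, where the concentration index $h$ is $O(1/n)$ for $n$ prosumers of size $O(1/n)$. The utility's price spread adds a term proportional to the Euclidean norm of each period's trades. Both terms are optimal up to constants in worst-case multi-period markets, even among randomized Bayesian mechanisms. The first lower bound needs only $O(\log^2 n)$ periods when $nh$ is a large constant. The second needs $n\ln n$ periods.
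\end{abstract}

\section{Introduction}

Energy-sharing markets let prosumers trade among themselves before turning to the utility. In the two-layer design of Su et al. \cite{su}, lower-layer energy-sharing markets (L-ESMs) set local prices and an upper-layer market (U-ESM) coordinates them. Liu et al. \cite{liu} added AC voltage constraints and removed the iteration between the layers, by computing each L-ESM's best response from the parameters of its prosumers.

Those parameters are private, so the scheme is in effect a sealed-bid auction. It should then be truthful, voluntary, self-financing and secure. The first three requirements already exclude full efficiency \cite{ms}. Voltage limits add two obstacles. A bus may host a single prosumer, and one prosumer's trade may be feasible only because of another's counterflow. The question is how much welfare must be given up to meet all four requirements.

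Earlier work falls into three groups. The first studies equilibria of sharing markets \cite{su,chen,fabi,eschenbaum}. Some of these designs include network constraints and approach efficiency as the population grows \cite{su,chen}. Their guarantees presume equilibrium play and do not make truthful reporting dominant.

The second group designs truthful double auctions. Trade reduction is nearly efficient for single-unit traders \cite{mcafee}, also across locations \cite{bnp}. Random sampling handles many units of one good \cite{muda}. It extends to several goods if valuations are gross substitutes and each seller sells one kind, with an error bound exponential in the number of goods \cite{mida}. For subadditive valuations, Blumrosen and Dobzinski \cite{bd} obtain a logarithmic factor. These auctions need no outside counterparty. They do not cover voltage limits, and their near-efficiency results exclude a battery that buys in some periods and sells in others.

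The third group builds on the Vickrey--Clarke--Groves (VCG) mechanism, which accommodates network constraints \cite{xulow} but can run a deficit. The closest work to ours is by Dobzinski and Ovadia \cite{do}. They showed that VCG covers a cost if that cost is replaced in the objective by a function whose marginal contributions sum to at least the cost. They use the Hart--Mas-Colell potential \cite{hm}, a sum over all coalitions, and prove a logarithmic approximation for monotone subadditive costs.

To our knowledge, no earlier mechanism meets the four requirements with vanishing loss for general prosumers under voltage limits. We use the principle of \cite{do} with two closed-form potentials suited to counterflows and hard constraints. The contributions are as follows.
\begin{enumerate}
\item \textbf{A truthful, voluntary, self-financing and secure clearing rule.} Under Assumptions \ref{a:net} and \ref{a:cap} and a size condition, Theorem \ref{t:main} bounds its loss against the exact constrained optimum. No convexity, prior distribution or minimum number of prosumers per bus is required. Proposition \ref{p:ac} verifies the network assumption for moderately loaded AC networks.
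\item \textbf{Matching lower bounds.} Theorem \ref{t:lower} shows that, for long enough horizons, neither term of the worst-case loss can be improved by more than a constant factor.
\end{enumerate}

Section II states the model and Section III constructs the potentials. Section IV gives the clearing rule. Section V treats AC networks and worst-case markets, and Section VI concludes.

\section{Market Description and Formulation}

We extend the market of \cite{su,liu} to $T$ periods and make two changes. First, the objective is social cost rather than line losses. Second, trades are binding deviations from a public \emph{default schedule}, which does not depend on the reports and satisfies every limit strictly. Some such default is needed. A lone prosumer who may insist on an insecure injection must be paid to refrain, and nobody can be charged for it.

\textbf{Prosumers:} Prosumer $m\in\{1,\dots,n\}$ receives a contract $x_m=(p_{mt}+\mathrm{j}q_{mt})_{t\le T}$, the change in its injection. It has a public rating $\bar s_m>0$, and contracts satisfy
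\[
\|x_m\|:=\max_t|x_{mt}|/\bar s_m\le1 .
\]
Let $\mathcal X$ be the set of profiles $x=(x_m)_m$. Write $x^{-m}$ for $x$ with $x_m$ replaced by $0$.

The prosumer's private benefit $b_m(x_m)\in[-\infty,\infty)$ is upper semicontinuous, with $b_m(0)=0$. Its payoff is its benefit minus its payment. For the prosumers of \cite{liu}, $b_m$ is the saving in generation cost, and equals $-\infty$ outside the generator's range. Lossy storage, start-up costs and indivisible loads are also allowed.

\textbf{L-ESMs:} The prosumers at bus $i$ form the set $U_i$. Their uncleared energy is $X_{it}=\sum_{m\in U_i}p_{mt}$.

\textbf{U-ESM:} The operator settles the net position with the utility, which sells at $w_t^+$ and buys at $w_t^-\le w_t^+$. Put $\bar w_t=(w_t^++w_t^-)/2$ and $\Delta_t=(w_t^+-w_t^-)/2$. Let $P_t^0$ be the default net export, and define
\[
P_t=\sum_mp_{mt},\quad Y_t=P_t^0+P_t,\quad S_t=\sum_mp_{mt}^2 .
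\]
The increase in the utility bill and the welfare gain are
\begin{align}
K(x)&=\sum_t\big[-\bar w_tP_t+\Delta_t(|Y_t|-|P_t^0|)\big],\\
W(x)&=\sum_mb_m(x_m)-K(x).
\end{align}
Any surplus kept by the operator counts towards $W$. As in \cite{liu}, line losses are outside the market balance; see Remark \ref{r:loss}.

The network imposes limits $G_j(x)\le1$ for $j=1,\dots,J$, scaled so that $G_j(0)=0$. For example, an upper limit on a squared voltage $v_{it}$ has
\[
G_j(x)=\frac{v_{it}(x)-v_{it}(0)}{\overline{v}_i-v_{it}(0)} .
\]
Each $G_j$ is lower semicontinuous, and may be $+\infty$ where the power flow has no operating solution. Call $x$ \emph{secure} if all $G_j(x)\le1$, and \emph{near-secure} if all $G_j(x)\le2$. Let $x^{\opt}$ maximize $W$ over secure profiles, with value $W^{\opt}\ge0$.

\begin{assumption}\label{a:net}
There are public constants $h>0$ and $\gamma\in(0,\frac12]$ such that, for every near-secure $x$ and every $j$, the effects $d_{jm}=G_j(x)-G_j(x^{-m})$ satisfy:
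\begin{enumerate}
\item[(a)] $|d_{jm}|\le h\|x_m\|$ for all $m$, and $\sum_md_{jm}^2\le h$;
\item[(b)] $\sum_md_{jm}\ge\gamma$ whenever $G_j(x)\ge1-\gamma$.
\end{enumerate}
\end{assumption}

The index $h$ measures how concentrated the influence on a limit is. If $|d_{jm}|\le\Lambda\|x_m\|/n$ with $\Lambda\ge1$, then $h=\Lambda^2/n$ works. Part (b) says that cancelling trades relieves a nearly exhausted limit on average. Linear limits satisfy it with $\gamma=\frac12$.

\begin{assumption}\label{a:cap}
There is a public $\overline W>0$ such that $W\le\overline W$ on $\mathcal X$ for all admissible reports. The true benefits are admissible.
\end{assumption}

The cap can be enforced one bid at a time. It suffices to require $b_m(x_m)+\sum_t\max(w_t^+p_{mt},w_t^-p_{mt})\le\overline W_m$, with $\sum_m\overline W_m=\overline W$.

\section{Structural Properties of the Clearing Potentials}

For a function $f$ on $\mathcal X$, denote the sum of marginal contributions by
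\[
\D f(x)=\sum_m\big[f(x)-f(x^{-m})\big].
\]
We need a function that is close to $K$ at good secure profiles and whose marginal contributions pay for $K$. It has one part for the tariff and one for the network.

Define
\begin{align}
\Psi(x)&=\sum_t\Big[-\bar w_tP_t+\Delta_t\Big(\sqrt{Y_t^2+S_t}\notag\\
&\hspace{32mm}+\sqrt{S_t}-|P_t^0|\Big)\Big],\\
\Gamma(x)&=\sum_t(w_t^+-w_t^-)\sqrt{S_t}.
\end{align}
The term $Y_t^2+S_t$ is modeled on the quadratic form $(\sum_mp_m)^2+\sum_mp_m^2$ in the convex program for the L-ESM equilibrium \cite{su,liu}. Its useful property is that cancelling one trade changes it by an amount linear in that trade.

\begin{lemma}\label{l:tariff}
On $\mathcal X$, $K\le\Psi\le K+\Gamma$ and $\D\Psi\ge K$.
\end{lemma}

\begin{proof}
Fix a period, drop its index, and put $R=\sqrt{Y^2+S}$. The first claim follows from $|Y|\le R\le|Y|+\sqrt S$.

Since $\D P=P$, the second claim reduces to $\D(R+\sqrt S)\ge|Y|-|P^0|$. Both sides vanish if $S=0$, so let $S>0$. Cancelling contract $m$ lowers $R^2$ by $2Yp_m$ and $S$ by $p_m^2$. Concavity of the square root gives
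\[
\D(R+\sqrt S)\ge\frac{YP}{R}+\frac{\sqrt S}{2}\ge\frac{Y^2}{R}-|P^0|+\frac{\sqrt S}{2}.
\]
The claim follows because
\[
|Y|-\frac{Y^2}{R}=\frac{|Y|S}{R(R+|Y|)}\le\frac{S}{2R}\le\frac{\sqrt S}{2}.\qedhere
\]
\end{proof}

For the network part, set
\[
\mu=\frac{4h}{\gamma^2},\qquad\theta=\frac{\gamma}{2h},\qquad\varepsilon=e^{-1/\mu}.
\]
Then $\theta\gamma=2/\mu$ and $\theta\ge4/\mu$. We require the size condition
\begin{equation}\label{e:size}
\mu\ln(nJ)\le1,
\end{equation}
which is the same as $\varepsilon\le1/(nJ)$. Define
\begin{equation}
F(x)=\sum_je^{\theta(G_j(x)-1)}+\frac{\varepsilon}{n}\sum_m\|x_m\| .
\end{equation}
Exponential penalties are standard in packing algorithms \cite{pst}. Here $\theta$ is chosen so that the charges for using a limit outweigh the rewards for relieving it.

\begin{lemma}\label{l:net}
Suppose Assumption \ref{a:net} and \eqref{e:size} hold. At every near-secure $x$,
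\begin{equation}\label{e:drift}
\mu\,\D F\ge\sum_{j:\,G_j\ge1-\gamma}e^{\theta(G_j-1)}\ge\max\{0,F-2\varepsilon\}.
\end{equation}
\end{lemma}

\begin{proof}
With $R_j=\sum_m(1-e^{-\theta d_{jm}})$,
\[
\D F=\sum_je^{\theta(G_j-1)}R_j+\frac{\varepsilon}{n}\sum_m\|x_m\| .
\]
We have $|\theta d_{jm}|\le\|x_m\|/4$, and $1-e^{-u}\ge u-u^2$ for $|u|\le1$.

If $G_j\ge1-\gamma$, this gives $R_j\ge\theta\gamma-\theta^2h=1/\mu$.

If $G_j<1-\gamma$, it gives $R_j\ge-\sum_m\|x_m\|$, while $e^{\theta(G_j-1)}\le\varepsilon^2\le\varepsilon/(nJ)$. The last term of $\D F$ therefore offsets all such $j$ together. This proves the first inequality.

The terms of $F$ missing from the middle sum in \eqref{e:drift} total at most $\varepsilon/n+\varepsilon$. This proves the second.
\end{proof}

\section{Truthful Market-Clearing Algorithm}

Put $\Phi=\Psi+\mu\overline WF$, and for reported benefits define
\begin{equation}
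\Omega(x)=\sum_mb_m(x_m)-\Phi(x).
\end{equation}
This function is upper semicontinuous on a compact set and finite at $0$. The maxima in Algorithm \ref{alg} therefore exist. The limits are not imposed as constraints; security is a conclusion of the theorem.

\begin{algorithm}
\caption{Truthful Non-Iterative Clearing}\label{alg}
\KwIn{Reports $b_m$; default schedule, ratings, tariffs and limits; $h,\gamma,\overline W$}
\KwOut{Contracts $x^*$ and payments $\pi$}
Choose $x^*\in\arg\max_{x\in\mathcal X}\Omega(x)$ by a fixed rule\;
\For{each prosumer $m$}{
$\Omega_{-m}\leftarrow\max\{\Omega(x):x\in\mathcal X,\ x_m=0\}$\;
$\pi_m\leftarrow b_m(x_m^*)-\Omega(x^*)+\Omega_{-m}$\;
}
\end{algorithm}

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:net} and \ref{a:cap} and condition \eqref{e:size} hold. Then Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item Truthful reporting is a dominant strategy.
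\item A truthful prosumer has a nonnegative payoff.
\item For all admissible reports, $\sum_m\pi_m\ge K(x^*)$.
\item For all admissible reports, $x^*$ is secure.
\item Under truthful reports,
\begin{equation}\label{e:main}
W^{\opt}-W(x^*)\le\mu W^{\opt}\ln\frac{11J\overline W}{W^{\opt}}+\Gamma(x^{\opt}).
\end{equation}
The first term is read as $0$ if $W^{\opt}=0$. It never exceeds $\mu\overline W\ln(11J)$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{app:main}.

Suppose the ratings and $h$ are $O(1/n)$, while $\gamma$, $\overline W$ and the tariffs are fixed. Then the network term in \eqref{e:main} is $O(n^{-1}\ln(11J))$ and the tariff term is $O(Tn^{-1/2})$. The latter vanishes if the utility buys and sells at one price. A loose cap enters \eqref{e:main} only through a logarithm.

If the $b_m$ are concave and the $G_j$ convex, the algorithm consists of $n+1$ convex programs, which can be solved in parallel. Otherwise it needs global optimization, and we make no claim about running time.

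In the concave case, the contracts can also be described as a two-layer equilibrium.

\begin{proposition}\label{p:nash}
In Theorem \ref{t:main}, let the $b_m$ be concave. Let the $G_j$ be functions of the bus totals, differentiable at $x^*$, and let $\Delta_tS_t(x^*)>0$ for all $t$. Put
\[
a_t=\Delta_t\big[(Y_t^2+S_t)^{-1/2}+S_t^{-1/2}\big],
\]
evaluated at $x^*$. There are base prices $w_{it}^0$ and reactive prices $w_{it}^q$ such that $x^*$ is a Nash equilibrium when each $m\in U_i$ earns
\begin{equation}\label{e:rev}
\sum_t\big[(w_{it}^0-a_tX_{it})p_{mt}+w_{it}^qq_{mt}\big]
\end{equation}
and pays the fee $\mu\overline W\varepsilon\|x_m\|/n$.
\end{proposition}

\begin{proof}
Let $\Phi'$ be $\Phi$ without the fees. For $m\in U_i$, its derivatives at $x^*$ have the form
\[
\partial\Phi'/\partial p_{mt}=a_tp_{mt}^*-w_{it},\qquad\partial\Phi'/\partial q_{mt}=-w_{it}^q,
\]
where $w_{it}$ and $w_{it}^q$ depend only on the bus and period. Benefit minus fee is concave. By first-order optimality, $x_m^*$ maximizes it minus $\nabla_m\Phi'(x^*)\cdot x_m$.

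Set $w_{it}^0=w_{it}+a_tX_{it}^*$. Then \eqref{e:rev} is concave in $x_m$, with gradient $-\nabla_m\Phi'(x^*)$ at $x^*$. It lies below its tangent, so $x_m^*$ is a best response.
\end{proof}

The active-power price in \eqref{e:rev} is the L-ESM price of \cite{su,liu}, with an elasticity determined by the bids. Truthfulness comes from settling with $\pi_m$ instead of \eqref{e:rev}.

\begin{remark}\label{r:loss}
The operator's reactive devices can be entered as prosumers with zero benefit. By part 2 their payments are nonpositive, so omitting these payments preserves part 3.

A convex differentiable cost $K'$ of line losses can also be recovered. Suppose $K'(0)=0$ and, for constants $c_m\ge0$,
\[
K'(x^{-m})\le K'(x)-\nabla_mK'(x)\cdot x_m+c_m\|x_m\|^2 .
\]
Put $Q=\sum_mc_m\|x_m\|^2$. Then $\D(K'+Q)\ge\nabla K'\cdot x\ge K'$. Lemma \ref{l:tariff} holds for $K+K'$, $\Psi+K'+Q$ and $\Gamma+Q$. Theorem \ref{t:main} follows with the same proof, provided $\overline W$ caps the new welfare.
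\end{remark}

\section{Analytical Case Studies}

\subsection{AC Networks}

Consider a network without shunts, with substation voltage $1$ p.u. and bus impedance matrix $Z$. In each period, the voltages and injections satisfy
\begin{equation}\label{e:pf}
V_i=1+\sum_kZ_{ik}\,\overline{s_k/V_k}.
\end{equation}
On a tree this is equivalent to the branch flow model of \cite{liu}. Meshes are also allowed.

Let $\sigma_k=\max_t|s_{kt}^0|+\sum_{m\in U_k}\bar s_m$, where $s^0$ is the default injection. Suppose that, for some $r\in(0,\frac12)$,
\begin{equation}\label{e:load}
\sum_k|Z_{ik}|\sigma_k\le r(1-r)\quad\text{for all }i.
\end{equation}
The right side of \eqref{e:pf} then maps $\{V:\max_i|V_i-1|\le r\}$ into itself, with Lipschitz constant $\kappa=r/(1-r)<1$. This is the argument of \cite{bz,wang}. We take the unique fixed point, which is continuous in $x$, as the operating solution.

Let $H>0$ be the least distance from a default squared voltage to one of its limits. Let $i(m)$ be the bus of prosumer $m$. For $\ell\in\{1,2,\infty\}$, put
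\[
\alpha_\ell=\frac{1}{1-2r}\max_i\big\|(Z_{i,i(m)}\bar s_m)_m\big\|_\ell .
\]

\begin{proposition}\label{p:ac}
Suppose \eqref{e:load} holds and
\[
\nu:=\big(4(1+r)\kappa+\alpha_1\big)\alpha_1/H<1 .
\]
Then all upper and lower voltage limits satisfy Assumption \ref{a:net}, with
\[
\gamma=\frac{1-\nu}{2},\qquad h=\max\Big\{\frac{3\alpha_\infty}{H},\frac{9\alpha_2^2}{H^2}\Big\}.
\]
\end{proposition}

The proof is given in Appendix \ref{app:ac}.

Since $\alpha_2^2\le\alpha_1\alpha_\infty$, we get $h=O(1/n)$ for fixed $r$ and $H$ whenever $|Z_{i,i(m)}|\bar s_m=O(1/n)$. This holds even if every prosumer has a bus of its own.

As an example, take $r=0.1$, a flat default profile, and the range $0.93$--$1.07$ p.u. used in \cite{liu}. Then $\alpha_1\le0.1125$, $H>0.135$ and $\nu<0.51$. On a single line, ratings allowed by \eqref{e:load} reach both $0.90$ and $1.08$ p.u., so both limits matter. The proposition is only a sufficient condition, since Assumption \ref{a:net} concerns near-secure profiles alone.

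\subsection{Worst-Case Markets}

The lower bounds apply to a wider class of mechanisms. Given independent priors on the benefits, call a possibly randomized mechanism \emph{viable} if:
\begin{itemize}
\item truthful reporting is a Bayesian equilibrium;
\item every type has a nonnegative expected payoff;
\item expected payments cover the expected value of $K$;
\item the outcome is secure with probability one.
\end{itemize}
The mechanism may depend on the priors.

\begin{theorem}\label{t:lower}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\overline W>0$, let $n$ be even, and suppose
\[
nh\ge C,\quad T\ge(4nh\ln n)^2,\quad16h\ln(nT)\le1 .
\]
There is a market with zero tariffs and $J=T$ linear limits, satisfying Assumptions \ref{a:net} and \ref{a:cap} with $\gamma=\frac12$, in which every viable mechanism has
\[
\E[W^{\opt}-W]\ge c\,h\overline W\ln J .
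\]
\item[(b)] Let $n\ge C$ and $T\ge n\ln n$, with constant tariffs $w^+>w^-$. There is a market with unit ratings and no network limits in which every viable mechanism has
\[
\E[W^{\opt}-W]\ge c\,(w^+-w^-)T\sqrt n .
\]
\end{enumerate}
In both markets the benefits are concave, and each prosumer has at most two types.
\end{theorem}

The proof is given in Appendix \ref{app:lower}.

The limits in (a) are export caps, the form taken by the linearized overvoltage limit of one line at fixed reactive power. In that market Theorem \ref{t:main} gives a loss of at most $16h\overline W\ln(11J)$. In (b), the tariff term of \eqref{e:main} is at most $(w^+-w^-)T\sqrt n$. Each term is thus matched up to a constant in the stated range.

\section{Conclusion}

A large energy-sharing market can be cleared in one round with dominant-strategy incentives, voluntary participation, no deficit and exact voltage security. This needs a secure default, a cap on reported gains and Assumption \ref{a:net}, but no convexity. The welfare cost of the network depends on how concentrated the influence on each limit is, rather than on the number of prosumers at each bus.

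Three questions are left open. Our lower bounds use long horizons, so we do not claim optimality for a fixed $T$. The operator may retain a surplus. Finally, nonconvex instances require exact optimization, and a truthful rule that tolerates approximate solutions would be useful.

\appendices

\section{Proof of Theorem \ref{t:main}}\label{app:main}

\emph{Parts 1 and 2.} This is the usual VCG argument. The number $\Omega_{-m}$ does not depend on the report of $m$. The true payoff of $m$ equals $\Omega(x^*)-\Omega_{-m}$, with $\Omega$ evaluated using the true $b_m$ and the others' reports. A truthful report makes $x^*$ maximize this quantity, and its maximum is nonnegative.

\emph{Parts 3 and 4.} Here $b_m$ and $W$ refer to the reports. By \eqref{e:size}, $F(0)=Je^{-\theta}\le1$. Lemma \ref{l:tariff} and Assumption \ref{a:cap} give
\[
-\mu\overline W\le\Omega(0)\le\Omega(x^*)\le\overline W-\mu\overline WF(x^*).
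\]
Hence $F(x^*)\le1+1/\mu<e^\theta$. So $x^*$ is near-secure, and Lemma \ref{l:net} applies to it.

Since $\Omega((x^*)^{-m})\le\Omega_{-m}\le\Omega(x^*)$, we have, as in \cite{do},
\[
\Phi(x^*)-\Phi((x^*)^{-m})\le\pi_m\le b_m(x_m^*).
\]
Summing over $m$ and using $\D\Psi\ge K$ yields
\begin{equation}\label{e:chain}
\mu\overline W\,\D F(x^*)\le\sum_m\pi_m-K(x^*)\le W(x^*)\le\overline W .
\end{equation}
The left side is nonnegative by \eqref{e:drift}. This proves part 3, and also $W(x^*)\ge0$.

If some $G_j(x^*)>1$, then \eqref{e:drift} gives $\mu\,\D F(x^*)>1$. This contradicts \eqref{e:chain} and proves part 4.

\emph{Part 5.} We may assume $W^{\opt}>0$. Start from $y_0=x^{\opt}$, and cancel each contract at an independent exponential time of rate one. Let $y_\lambda$ be the profile at time $\lambda$. This is a Markov chain on finitely many states with generator $-\D$. Let $\tau$ be the first time at which it is not near-secure.

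Put $\widetilde W=\sum_mb_m-\Psi$ and $\Gamma_0=\Gamma(x^{\opt})$. Cancellation does not increase $\Gamma$. By Lemma \ref{l:tariff}, every state of the chain satisfies
\[
\D\widetilde W\le W\le\widetilde W+\Gamma_0,\qquad\widetilde W\le\overline W .
\]
Thus $u(\lambda)=\E\widetilde W(y_\lambda)+\Gamma_0$ satisfies $u'\ge-u$ and $u(0)\ge W^{\opt}$. It follows that
\begin{equation}\label{e:ben}
\E\widetilde W(y_\lambda)\ge(1-\lambda)W^{\opt}-\Gamma_0 .
\end{equation}

Next let $f(\lambda)=\E[F(y_\lambda);\tau>\lambda]$, so that $f(0)\le J+\varepsilon$. Since $F\ge0$, discarding paths at time $\tau$ only lowers the derivative. By \eqref{e:drift},
\[
f'(\lambda)\le-\E[\D F(y_\lambda);\tau>\lambda]\le-\frac{f(\lambda)-2\varepsilon}{\mu}.
\]
Therefore
\begin{equation}\label{e:pen}
f(\lambda)\le2\varepsilon+Je^{-\lambda/\mu}.
\end{equation}

The stopped process $F(y_{\min(\lambda,\tau)})$ is finite by Assumption \ref{a:net}(a), and is a supermartingale by \eqref{e:drift}. At time $\tau$ it exceeds $e^\theta\ge\varepsilon^{-4}$. Using $\varepsilon\le\mu/2$, we obtain
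\begin{equation}\label{e:exit}
\Pr(\tau\le\lambda)\le(J+1)\varepsilon^4\le\mu J\varepsilon .
\end{equation}

We have $W(x^*)\ge\Omega(x^*)\ge\Omega(y_\lambda)$ and $W(x^*)\ge0$. Hence
\begin{align*}
W(x^*)&\ge\E[\Omega(y_\lambda);\tau>\lambda]\\
&\ge\E\widetilde W(y_\lambda)-\overline W\Pr(\tau\le\lambda)-\mu\overline Wf(\lambda).
\end{align*}
For $\lambda\le1$ we have $\varepsilon\le e^{-\lambda/\mu}$, so \eqref{e:ben}--\eqref{e:exit} give
\[
W^{\opt}-W(x^*)\le\lambda W^{\opt}+4\mu J\overline We^{-\lambda/\mu}+\Gamma_0 .
\]
For $\lambda>1$ the same inequality follows from $W(x^*)\ge0$.

Take $\lambda=\mu\ln(4J\overline W/W^{\opt})$ and use $4e<11$. This proves \eqref{e:main}. The last assertion holds because $w\ln(11J\overline W/w)$ increases on $(0,\overline W]$. \qed

\section{Proof of Proposition \ref{p:ac}}\label{app:ac}

Fix a period and any $x\in\mathcal X$. Write $V=V(x)$, $\delta^m=V-V(x^{-m})$ and $\delta^0=V-V(0)$. Subtracting two copies of \eqref{e:pf} gives
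\[
\delta_i^m=Z_{i,i(m)}\,\overline{x_{mt}/V_{i(m)}}+\eta_i^m,
\]
where
\[
|\eta_i^m|\le\sum_k\frac{|Z_{ik}|\sigma_k}{(1-r)^2}\,|\delta_k^m| .
\]
The coefficients in this sum total at most $\kappa$. Take the $\ell$-norm over $m=1,\dots,n$ and then the maximum over $i$. Since $(1-r)(1-\kappa)=1-2r$, we obtain
\begin{equation}\label{e:sens}
\max_i\|(\delta_i^m)_m\|_\ell\le\alpha_\ell,\qquad\sum_m|\eta_i^m|\le\kappa\alpha_1 .
\end{equation}
The same argument for a single $m$ gives $|\delta_i^m|\le\alpha_\infty\|x_m\|$. A squared voltage changes by at most $2(1+r)|\delta_i^m|\le3|\delta_i^m|$, and every headroom is at least $H$. This proves Assumption \ref{a:net}(a).

Cancelling all contracts at once gives
\[
\delta_i^0=\sum_mZ_{i,i(m)}\,\overline{x_{mt}/V_{i(m)}}+\eta_i^0,
\]
with $|\delta_i^0|\le\alpha_1$ and $|\eta_i^0|\le\kappa\alpha_1$ in the same way. Hence $|\sum_m\delta_i^m-\delta_i^0|\le2\kappa\alpha_1$.

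Apply the identity $|V_i|^2-|V_i-\delta|^2=2\,\mathrm{Re}(\overline{V_i}\delta)-|\delta|^2$ to each $\delta_i^m$ and to $\delta_i^0$. Both $\sum_m|\delta_i^m|^2$ and $|\delta_i^0|^2$ lie in $[0,\alpha_1^2]$. For $v_i=|V_i|^2$ it follows that
\[
\big|\D v_i(x)-(v_i(x)-v_i(0))\big|\le4(1+r)\kappa\alpha_1+\alpha_1^2=\nu H .
\]
Thus $|\sum_md_{jm}-G_j(x)|\le\nu$ for upper and lower limits alike. If $G_j(x)\ge1-\gamma$, then $\sum_md_{jm}\ge1-\gamma-\nu=\gamma$. This proves Assumption \ref{a:net}(b). \qed

\section{Proof of Theorem \ref{t:lower}}\label{app:lower}

Both markets contain $N$ \emph{block prosumers}, described by a public matrix $M\in\{-1,1\}^{T\times N}$. Block prosumer $m$ can inject $p_{mt}=-z_mM_{tm}$ with $q_{mt}=0$, for any $z_m\in[0,1]$. Every other contract has benefit $-\infty$.

Each block prosumer is independently \emph{reluctant} with probability $k/N$, where $1\le k\le N/2$. Its benefit is $-7\beta z_m$ if it is reluctant and $\beta z_m$ otherwise, up to a public linear term. Let $L$ be the set of reluctant prosumers. Put
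\[
u=\one-z,\qquad u(L)=\sum_{m\in L}u_m,\qquad u(L^c)=\sum_{m\notin L}u_m .
\]

The first lemma is an information-rent argument of the kind used in \cite{ms,mp}.

\begin{lemma}\label{l:hold}
Suppose that all other prosumers have public benefits and that $W\le2N\beta$ always. Suppose that, with probability at least $31/32$ over $L$, every secure profile with finite benefits satisfies $W^{\opt}-W\ge\beta u(L)$. Then every viable mechanism has expected loss at least $\beta k/4$.
\end{lemma}

\begin{proof}
Let $\zeta_m=\E[z_m\mid m\in L]$. A prosumer who is not reluctant can report that it is, and so obtain an expected payoff of at least $8\beta\zeta_m$. Its ex ante payoff is therefore at least $4\beta\zeta_m$.

There is no expected deficit, so the expected payoffs sum to at most $\E W\le2N\beta$. Hence $\sum_m\zeta_m\le N/2$, and
\[
\E u(L)=\frac kN\sum_m(1-\zeta_m)\ge\frac k2 .
\]
Since $u(L)\le|L|$ and $\E|L|^2\le2k^2$, the Cauchy--Schwarz inequality shows that the exceptional sets $L$ contribute at most $k/4$ to $\E u(L)$. The loss is always nonnegative, and the claim follows.
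\end{proof}

The second lemma supplies profiles for which excluding the reluctant prosumers is costly, however the others are adjusted.

\begin{lemma}\label{l:matrix}
Let $g\ge1$ be an integer, and suppose
\[
\max\{512,2g\}\le k\le N/2,\qquad T\ge10^5\,11^g\,\frac kg\ln N .
\]
Put $\rho=\frac14\sqrt{g/k}$. There is a sign matrix $M$ such that
\begin{equation}\label{e:rows}
\|M\one\|_\infty\le\sqrt{2N\ln(8T)},\qquad\|M\one\|_1\le8T\sqrt N,
\end{equation}
and the following holds with probability at least $31/32$ over $L$. Some set $\mathcal T$ of at least $11^{-g}T/2$ periods satisfies, for all $u\ge0$,
\begin{equation}\label{e:cert}
\frac1{|\mathcal T|}\sum_{t\in\mathcal T}(Mu)_t\ge\frac{\rho}{20}\big(19u(L)-u(L^c)\big).
\end{equation}
\end{lemma}

\begin{proof}
Draw the entries of $M$ uniformly and independently of each other and of $L$. By Chebyshev's inequality, $l=|L|$ lies in $[k/2,2k]$ except with probability at most $4/k\le1/128$. Fix such an $L$, and let
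\[
\mathcal T=\Big\{t:\sum_{m\in L}M_{tm}\ge\sqrt{gl/8}\Big\}.
\]

A sum of $d$ independent signs has second moment $d$ and fourth moment at most $3d^2$. By the Paley--Zygmund inequality and symmetry, it is at least $\sqrt d/2$ with probability at least $3/32>1/11$. Split $L$ into $g$ groups, each of size at least $l/(2g)$. Applying this bound to every group gives $\Pr(t\in\mathcal T)\ge11^{-g}$. By Chebyshev's inequality, $|\mathcal T|\ge11^{-g}T/2$ except with probability at most $4\cdot10^{-5}$.

Given $\mathcal T$, its rows are independent. An entry in a column outside $L$ has mean zero. By symmetry, an entry in a column of $L$ has mean at least $\sqrt{g/(8l)}\ge\rho$. By Hoeffding's inequality, some column average falls more than $\rho/20$ below its mean with probability at most
\[
N\exp(-|\mathcal T|\rho^2/800)\le N^{-2}.
\]
Outside this event, \eqref{e:cert} holds.

The total failure probability over $(M,L)$ is below $1/64$. By Markov's inequality, at least half of all matrices fail with probability at most $1/32$ over $L$. The two bounds in \eqref{e:rows} fail with probability at most $1/4$ and $1/8$, by the inequalities of Hoeffding and Markov respectively. Since $\frac12+\frac14+\frac18<1$, a suitable $M$ exists.
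\end{proof}

In each market below, full participation is secure. Moving from it to another profile lowers welfare by
\[
\beta u(L^c)-7\beta u(L)+\Xi,
\]
where $\Xi$ collects the remaining terms. We will show that \eqref{e:cert} implies
\begin{equation}\label{e:xi}
\Xi\ge\frac\beta2\big(19u(L)-u(L^c)\big)
\end{equation}
at every secure profile with finite benefits. Then $W^{\opt}-W\ge\beta u(L)$, as Lemma \ref{l:hold} requires.

\emph{Part (a).} Set
\begin{gather*}
N=n/2,\qquad\Lambda=\sqrt{nh}/4,\qquad\beta=\overline W/n,\\
g=\lfloor\tfrac12\log_{11}T\rfloor,\qquad k=g\Lambda^2/1600 .
\end{gather*}
Then $\rho=10/\Lambda$. For large $C$ we have $\Lambda\ge1000$ and $g\ge1$, so $k\ge625g$. Also $k=ghN/12800\le N/2$, because $gh\le1$. Finally, $11^g\le\sqrt T$ and $10^5k/g\le4nh$. So Lemma \ref{l:matrix} applies.

Add $N$ exporters with public benefits. Exporter $m$ can inject $e_m/\Lambda$ in every period, where $e_m\in[0,1]$, with benefit $\beta e_m$. All ratings are one. With zero tariffs, $W\le2N\beta=\overline W$.

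Impose the limits $G_t=P_t/H_t\le1$, where $H_t=N/\Lambda-(M\one)_t$. Since $h\ln(8T)\le1$, \eqref{e:rows} gives $H_t\ge N/(2\Lambda)$. Thus
\[
|d_{tm}|\le\frac{2\Lambda}{N}\|x_m\|\le h\|x_m\|,\qquad\sum_md_{tm}^2\le\frac{8\Lambda^2}{N}=h .
\]
Assumption \ref{a:net} therefore holds with $\gamma=\frac12$.

Limit $t$ is equivalent to $N-\sum_me_m\ge\Lambda(Mu)_t$, so full participation is secure. Here $\Xi=\beta(N-\sum_me_m)$. Averaging the limits over $\mathcal T$ and using $\Lambda\rho=10$ gives \eqref{e:xi}. By Lemma \ref{l:hold}, the expected loss is at least
\[
\frac{\beta k}{4}=\frac{gh\overline W}{102400}.
\]
Since $g\ge(\ln T)/10$, part (a) follows.

\emph{Part (b).} Set $N=n$, $g=1$, $k=n/7040^2$ and $\beta=8\Delta T/\sqrt n$. Then $\rho=1760/\sqrt n$. Lemma \ref{l:matrix} applies for large $C$, because $T\ge n\ln n$.

Take $P^0=M\one$, so that $Y=Mu$. Give each prosumer the public benefit term $-\bar w\sum_tp_{mt}$. In $W$, these terms cancel the linear part of $K$. By \eqref{e:rows},
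\[
W\le n\beta+\Delta\|M\one\|_1\le2n\beta .
\]

Here $\Xi=\Delta\|Mu\|_1$. Since $|\mathcal T|\ge T/22$ and $\Delta T\rho/440=\beta/2$, \eqref{e:cert} gives \eqref{e:xi} whenever its right side is positive. Otherwise \eqref{e:xi} holds because $\Xi\ge0$. By Lemma \ref{l:hold}, the expected loss is at least
\[
\frac{\beta k}{4}=\frac{(w^+-w^-)T\sqrt n}{7040^2}.
\]
This proves part (b). \qed

\begin{thebibliography}{99}
\bibitem{su} Y. Su \emph{et al.}, ``Sharing energy in wider area: A two-layer energy sharing scheme for massive prosumers,'' \emph{Appl. Energy}, 2025.
\bibitem{liu} T. Liu, Y. Su, Z. Wang, and F. Liu, ``A non-iterative algorithm for clearing two-layer energy-sharing markets with voltage constraints,'' arXiv:2605.23671, 2026.
\bibitem{ms} R. B. Myerson and M. A. Satterthwaite, ``Efficient mechanisms for bilateral trading,'' \emph{J. Econ. Theory}, vol. 29, 1983.
\bibitem{chen} Y. Chen, C. Zhao, S. H. Low, and A. Wierman, ``An energy sharing mechanism considering network constraints and market power limitation,'' \emph{IEEE Trans. Smart Grid}, vol. 14, 2023.
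\bibitem{fabi} M. Fabi, V. Nadkarni, L. Leone, and M. X. V. Ferreira, ``Automated market making for energy sharing,'' arXiv:2512.24432.
\bibitem{eschenbaum} N. Eschenbaum and N. Greber, ``Market power and platform design in decentralized electricity trading,'' arXiv:2603.19988, 2026.
\bibitem{mcafee} R. P. McAfee, ``A dominant strategy double auction,'' \emph{J. Econ. Theory}, vol. 56, 1992.
\bibitem{bnp} M. Babaioff, N. Nisan, and E. Pavlov, ``Mechanisms for a spatially distributed market,'' \emph{Games Econ. Behav.}, vol. 66, 2009.
\bibitem{muda} E. Segal-Halevi, A. Hassidim, and Y. Aumann, ``MUDA: A truthful multi-unit double-auction mechanism,'' in \emph{Proc. AAAI}, 2018.
\bibitem{mida} E. Segal-Halevi, A. Hassidim, and Y. Aumann, ``Double auctions in markets for multiple kinds of goods,'' in \emph{Proc. IJCAI}, 2018.
\bibitem{bd} L. Blumrosen and S. Dobzinski, ``Reallocation mechanisms,'' in \emph{Proc. ACM EC}, 2014.
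\bibitem{xulow} Y. Xu and S. H. Low, ``An efficient and incentive compatible mechanism for wholesale electricity markets,'' \emph{IEEE Trans. Smart Grid}, vol. 8, 2017.
\bibitem{do} S. Dobzinski and S. Ovadia, ``Combinatorial cost sharing,'' in \emph{Proc. ACM EC}, 2017, arXiv:1704.08480.
\bibitem{hm} S. Hart and A. Mas-Colell, ``Potential, value, and consistency,'' \emph{Econometrica}, vol. 57, 1989.
\bibitem{pst} S. A. Plotkin, D. B. Shmoys, and \'E. Tardos, ``Fast approximation algorithms for fractional packing and covering problems,'' \emph{Math. Oper. Res.}, vol. 20, 1995.
\bibitem{bz} S. Bolognani and S. Zampieri, ``On the existence and linear approximation of the power flow solution in power distribution networks,'' \emph{IEEE Trans. Power Syst.}, vol. 31, 2016.
\bibitem{wang} C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, ``Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks,'' \emph{IEEE Trans. Smart Grid}, vol. 9, 2018.
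\bibitem{mp} G. J. Mailath and A. Postlewaite, ``Asymmetric information bargaining problems with many agents,'' \emph{Rev. Econ. Stud.}, vol. 57, 1990.
\end{thebibliography}

\end{document}
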